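# The Adversarial Radius of Bayesian Neural Networks Shrinks with the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior averaging has long been proposed as a principled defence against adversarial examples. Existing theory predicts that it succeeds in the large-data limit, while careful experiments find that it fails. We quantify the protection given by exact Bayesian inference in fully connected networks of any fixed depth and any width above a constant, at any sample size $n$, when the labels follow the network's own prior. For every input distribution we bound, from above and below, the radius at which the predictive distribution can be overturned. For a broad class of distributions the bounds match, and the radius has order $(\sum_j\min\{1,n\nu_j\})^{-1/2}$, where the $\nu_j$ are the principal variances of the inputs. The protection is therefore lost as data accumulate. On a smooth closed curve in $\mathbb R^d$, with infinitely many data, the expected loss gradient has norm of order $\sqrt d$. Adding or subtracting one vector of norm $O(d^{-1/2})$ makes nearly all posterior networks confidently wrong at nearly all points, although a Bayes-optimal classifier is robust at a constant radius. We also prove vulnerability when the labels ignore the attacked directions and, at infinite width, for arbitrary noisy labels.

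## 1 Introduction

A deep classifier can usually be made to change its answer by a perturbation that is tiny compared with its input [1, 2]. A Bayesian neural network (BNN) predicts by averaging all the networks compatible with the data. These networks are fragile in different directions, so one may hope that their average is robust.

Carbone et al. [3] gave this hope a geometric form. With enough data and parameters, all posterior networks agree on the data manifold, and the authors argued that the gradients normal to the manifold then average to zero. Bortolussi et al. [4] proved this cancellation at infinite width when the manifold is a linear subspace. Feng et al. [5] later broke BNNs experimentally, including those trained by Hamiltonian Monte Carlo, without disputing the theory. The discrepancy could be blamed on approximate inference, insufficient width, insufficient data, or a wrong prior.

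We show that BNNs are fragile even when all four are ruled out. Averaging protects the input directions about which the sample says little. In the directions that the sample resolves, the posterior networks share a component of their gradients, and an attacker can read it off the training set. These directions become more numerous as the sample grows, even if the data manifold is one-dimensional.

Our contributions are the following:

- A certificate against all attacks, valid for every width, sample size and input distribution.
- A universal attack on the exact posterior, which matches the certificate for flat spectra and for conditionally centred power-law spectra. In these cases one gradient step also succeeds. No relation between width, dimension and sample size is required, so the results cover regimes in which the network learns features.
- A smooth manifold on which the cancellation proposed in [3] fails by the largest possible order.
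- Two extensions to labels that do not follow the prior.

**Related Work.** Gal and Smith [6] gave invariance conditions under which idealised Bayesian models have no adversarial examples. A single random network is fragile at radius $d^{-1/2}$ [7, 8, 9, 10], and this order is optimal [11]. Those attacks use the network's own gradient, so they do not apply to an average of networks. We borrow local linearity from [7, 8] and Gaussian conditioning from [9].

Gradient training of two-layer networks yields fragile solutions on nearly orthogonal points or clusters [12, 13] and on linear subspaces [14]. Signed sums of training points or cluster means already serve in [12, 13] as universal perturbations, a phenomenon discovered in [15]. The idea that weak or low-variance features cause vulnerability appears in [16, 17].

For linear and kernel estimators, the effect of label noise on gradients and adversarial risk is studied in [18, 19, 20]. Our Theorem 2 is closest to these works, and makes no distributional assumption on the inputs. We know of no earlier determination of the adversarial radius of the exact posterior of a deep network of finite width.

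## 2 Bayesian Networks and the Attack Model

We use networks with $L\ge1$ hidden layers of width $N$:
$$z^1=Wx+b^1,\qquad z^\ell=\frac{W^\ell\phi(z^{\ell-1})}{\sqrt N}+b^\ell\quad(2\le\ell\le L),\qquad f(x)=\frac{a\cdot\phi(z^L)}{\sqrt N}+b .$$
Under the prior, all weights and biases are independent standard Gaussians. Inputs lie in the unit ball of $\mathbb R^d$, so this is the usual scaling, and radii are measured relative to the size of the input. Other fixed positive variances for the layers change only the constants.

The activation $\phi$ is continuous. Its right derivative $\phi'$ takes values in $[0,1]$, is positive on $(0,\infty)$, and is 1-Lipschitz on each of $(-\infty,0)$ and $[0,\infty)$. This covers ReLU, leaky ReLU, ELU, tanh, sigmoid and softplus.

The training inputs $x_1,\dots,x_n$ are independent, with an arbitrary law $\mu$ on the unit ball. Unless stated otherwise, the model is well specified: a network $f$ is drawn from the prior, and $y_i\in\{\pm1\}$ has likelihood $\operatorname{sig}(y_if(x_i))$, where $\operatorname{sig}(t)=1/(1+e^{-t})$. We write $\mathcal D$ for the data, $\langle\cdot\rangle$ for the posterior average, and $\mathbb E$ for the joint expectation over network and data. Thus
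$$\mathbb E\langle F(f,\mathcal D)\rangle=\mathbb E F(f,\mathcal D),\tag{1}$$
which is known in statistical physics as the Nishimori identity [21].

We allow $n=\infty$. An infinite sample determines $f$ on the support of $\mu$, and its law depends on nothing else. The posterior is then the prior conditioned on agreeing with the true network on the whole data manifold. This is the type of ensemble considered in [3].

The predictive distribution is $p(y\mid x)=\langle\operatorname{sig}(yf(x))\rangle$, and the loss is $\mathcal L(x,y)=\log(1+e^{-yf(x)})$. An attacker who knows the data and the posterior replaces $x$ by $x+\delta$. The perturbation lies in a fixed subspace $\mathcal V$, with orthogonal projector $\Pi$. By default $\mathcal V=\mathbb R^d$. The Fast Gradient Sign Method (FGSM) takes $\delta$ proportional to $\operatorname{sgn}\langle\nabla_x\mathcal L\rangle$.

Given $\varepsilon$ and $M$, we say that $\delta$ **reverses** the BNN at $(x,y)$ if $yf(x+\delta)\le-M$ with posterior probability at least $1-\varepsilon$. In that case $p(y\mid x+\delta)\le\varepsilon+e^{-M}$.

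## 3 The adversarial radius of the predictive distribution

The radius is controlled by two effective dimensions. Let $\Sigma=\mathbb E x_1x_1^\top$, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Pi\Sigma\Pi$. With the convention $\infty\cdot0=0$, put
$$\overline d_n=\sum_j\min\{1,n\nu_j\}.$$
For an orthogonal projector $P$ with range in $\mathcal V$, let $\bar\xi=\mathbb E[Px_1\mid x_1-Px_1]$, and define
$$\sigma_P^2=\mathbb E|Px_1|^2,\qquad \nu_P=\|P\Sigma P\|,\qquad\beta_P=\|\mathbb E\bar\xi\bar\xi^\top\|\le\nu_P,$$
$$\underline d_n=\sup_{P:\ \sigma_P>0}\ \sigma_P^2\min\Big\{n,\ \frac1{\nu_P},\ \frac{\sigma_P^2}{\beta_P}\Big\}.$$
Here $\|\cdot\|$ is the operator norm, and the last entry is infinite if $\beta_P=0$. The number $\beta_P$ measures how well the rest of the input predicts $Px_1$. Eigenvalue interlacing gives $\underline d_n\le\overline d_n$. Section 5 shows that the two often have the same order.

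**Theorem 1.** *Fix $L$, $\phi$, $\varepsilon\in(0,1/2)$ and $M,R\ge1$. There are positive constants $c,C,N_0$, depending only on these, such that the following holds for all $d$, $\mu$, $\mathcal V$, $1\le n\le\infty$ and $|x|\le1$.*

*(a) **Certificate.** For every width, every $r>0$ and both labels $y$,*
$$\mathbb E\sup_{\delta\in\mathcal V,\,|\delta|\le r}\big\langle|f(x+\delta)-f(x)|\big\rangle\le Cr\sqrt{1+\overline d_n},\qquad \mathbb E\big|\Pi\langle\nabla_x\mathcal L(x,y)\rangle\big|\le C\sqrt{1+\overline d_n}.$$

*If $N\ge N_0$ and $\underline d_n\ge N_0$, then with probability at least $1-\varepsilon$ over $\mathcal D$, the following hold for both labels $y$.*

*(b) **No cancellation.** $|\Pi\langle\nabla_x\mathcal L(x,y)\rangle|\ge c\sqrt{\underline d_n}$.*

*(c) **Universal attack.** There is $\delta_*\in\mathcal V$ with $|\delta_*|\le C/\sqrt{\underline d_n}$ such that $-y\delta_*$ reverses the BNN at $(x,y)$. It is a multiple of $\sum_{i\le m}y_iPx_i$ for deterministic $m$ and $P$, and it does not depend on $x$.*

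*(d) **Gradient attacks.** Suppose also that $\overline d_n\le R\,\underline d_n$. Each of the following is achieved by one step $\delta$ of length at most $C/\sqrt{\underline d_n}$:*

- *along $\Pi\langle\nabla_x\mathcal L\rangle$, the bound $\langle\mathcal L(x+\delta,y)\rangle\ge M$;*
- *along $-y\Pi\langle\nabla f(x)\rangle$, the bound $y\langle f(x+\delta)\rangle\le-M$;*
- *along $-y\Pi\langle\chi\nabla f(x)\rangle$, for a suitable weight $0\le\chi\le3/\varepsilon$ on the posterior networks, reversal of the BNN.*

When the two dimensions are comparable, $\overline d_n^{-1/2}$ is the adversarial radius. Much smaller perturbations barely move the predictive distribution, and a constant multiple of this radius reverses it. The theorem holds for each fixed $x$, so by Fubini's theorem it also holds for most points of any test distribution.

The proof rests on three lemmas. Full proofs are in the supplementary material. Write $f(x)=g(Wx)$, where $g$ contains the first bias and all later layers. The function $g$ is Lipschitz with constant
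$$\Lambda=A_0|a|/\sqrt N,\qquad A_0=\prod_{\ell=2}^L\max\{1,\|W^\ell\|/\sqrt N\}.$$

**Unresolved directions keep their prior.** The labels carry little information about weights attached to low-variance directions. A transport inequality turns this into a bound that does not depend on the width or the dimension.

**Lemma 1.** *Let $Q$ be a deterministic orthogonal projector, let $U=WQ$, and let $m<\infty$. On an extended probability space there is a matrix $\tilde U$ with the law of $U$, independent of the triple formed by the first $m$ observations, $W(I-Q)$ and $g$, such that*
$$\mathbb E\big[(1+\Lambda^2)\|U-\tilde U\|_F^2\big]\le Cm\,\mathbb E|Qx_1|^2 .$$

**Linearity against attacks computed from the data.** A perturbation computed from the data cannot adapt to the unresolved weights of a particular posterior network. For such perturbations, the network is nearly linear on the scale $\overline d_m^{-1/2}$, which can be far larger than $d^{-1/2}$. Put
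$$\operatorname{Rem}(\delta)=f(x+\delta)-f(x)-\delta\cdot\nabla f(x).$$

**Lemma 2.** *Let $1\le m\le\infty$ and $k\ge\max\{1,\overline d_m\}$. Let $\delta\in\mathcal V$ be a function of the first $m$ observations, with $|\delta|\le t/\sqrt k$. Then*
$$\mathbb E|f(x+\delta)-f(x)|+\mathbb E|\delta\cdot\nabla f(x)|\le Ct .$$
*For fixed $t$, $\mathbb E|\operatorname{Rem}(\delta)|\to0$ as $\min\{N,k\}\to\infty$, uniformly in $d,\mu,\mathcal V,m,x$ and $\delta$.*

**A direction shared by the whole posterior.** Each labelled input is correlated, through the first layer, with the backpropagated vector at that input. Backpropagated vectors at any two inputs have a positive inner product with high probability. The contributions of the training points therefore add up at every test point.

**Lemma 3.** *Let $m\le\min\{n,1/\nu_P,\sigma_P^2/\beta_P\}$ be an integer with $\tau:=m\sigma_P^2\ge1$, and let $u=\sum_{i\le m}y_iPx_i$. Then $\mathbb E|u|^2\le C\tau$. Moreover, there is a function $Z\in(0,1]$ of the weights, with $\mathbb E\log(1/Z)\le C$, such that*
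$$\mathbb E\Big(Z-\frac{u\cdot\nabla f(x)}{\tau}\Big)_+\le C\big(\tau^{-1/2}+N^{-1/2}\big).$$

Thus $u/\tau$ has length of order at most $\tau^{-1/2}$, and to first order it raises the output of nearly every posterior network by a constant. Lemma 2 shows that this first-order change is the actual change.

**Labels that do not follow the prior.** At infinite width the prior is a Gaussian process [22, 23]. With the squared loss, label noise alone then creates a large gradient, whatever the target function.

**Theorem 2.** *Consider the infinitely wide BNN with a Gaussian likelihood of unit variance. Let $x,x_1,\dots,x_n$ be arbitrary points of the unit ball, and let $\hat\nu_1\ge\hat\nu_2\ge\cdots$ be the eigenvalues of $n^{-1}\sum_ix_ix_i^\top$. Let the labels $y_i\in\{\pm1\}$ be independent, each with variance at least $v>0$. Put*
$$\Gamma=v\max_{1\le l\le n}\frac{l^2}{n}\sum_{j>l}\hat\nu_j,\qquad G=\nabla\langle f(x)\rangle .$$
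*With probability at least $1-C/\Gamma$, we have $|G|^2\ge c\Gamma$. For every real $t$ such that $\delta=tG/|G|^2$ has norm at most one,*
$$\big\langle(f(x+\delta)-f(x)-t)^2\big\rangle^{1/2}\le C\big(|\delta|+\sqrt n\,|\delta|^q\big).$$
*Here $q=2$ if $\phi'$ is continuous and $q=3/2$ otherwise. The constants depend only on $L$ and $\phi$.*

For example, suppose that $d\ge n$ and $\hat\nu_j\gtrsim j^{-\alpha}$ for $j\le n$. Then $\Gamma\gtrsim vn^{2-\alpha}$, so the gradient diverges when $\alpha<2$. When $\alpha<2-1/q$, a gradient step of vanishing length translates the whole posterior of the output by any prescribed amount.

## 4 Consequences and limitations

- **The protection from averaging is a small-sample effect.** By (1), a posterior draw is marginally a prior draw, and such networks are fragile at radius $d^{-1/2}$ [9]. The ensemble is stable on the scale $(1+\overline d_n)^{-1/2}$. This is a large gain while $\overline d_n\ll d$, and it disappears once $\underline d_n$ has order $d$.

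- **Linear subspaces are exceptional.** If the data lie in a subspace and $\mathcal V$ is its normal space, then $\overline d_n=0$. Part (a) then complements [4] with a constant radius at finite width. Corollaries 1 and 3 show that curvature, or a very small amount of noise, can destroy this protection.

- **Uncertainty does not flag the attack.** After reversal, nearly all posterior networks are confident and agree. The predictive entropy is small, and hence so is the mutual information between label and weights. Rejecting uncertain inputs does not reject these examples.

- **Truncation is a defence.** Let $P_l$ project onto the first $l$ principal directions, and feed $P_lx$ to the trained BNN. Part (a) gives stability on the scale $l^{-1/2}$ for every $n$. By Lemma 4(a) below, the mean change in the output at test points drawn from $\mu$ is at most $C(\sum_{j>l}\nu_j)^{1/2}$.

- **Theorem 1 concerns typical tasks under the prior.** It does not say that every task is fragile. Theorem 2 treats arbitrary targets, but only with label noise, infinite width and squared loss.

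- **The bounds need not match for every input law.** We do not determine the radius when $\underline d_n\ll\overline d_n$. The constants depend on the depth, and we do not treat other architectures or other scalings of the prior. For the unweighted loss gradient we prove a large expected loss. Reversal of nearly all networks is proved for the universal and the weighted attacks.

## 5 Worked examples

### 5.1 A smooth manifold with infinitely many data

For even $d$, let $\mu$ be uniform on the smooth closed curve
$$\gamma(t)=\sqrt{2/d}\,(\cos jt,\ \sin jt)_{j=1}^{d/2}.$$

**Corollary 1.** *Here $\underline d_n=\overline d_n=\min\{n,d\}$. Let $x$ lie on the curve, let $d\le n\le\infty$, and let $N$ and $d$ exceed a constant. With probability at least $1-\varepsilon$:*

- *the component of $\langle\nabla_x\mathcal L\rangle$ normal to the curve has norm between $c\sqrt d$ and $C\sqrt d$;*
- *FGSM with $\ell_\infty$ budget $C/d$ raises the expected loss above $M$;*
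- *a universal perturbation of norm at most $C/\sqrt d$ reverses the BNN.*

*Nevertheless, there is a Bayes-optimal classifier which, for every $r>0$, is constant on the ball of radius $r$ around $x$ with probability at least $1-Cr$.*

At $n=\infty$ all posterior networks coincide on the curve, yet their average gradient has the same order as the gradient of a single network. The symmetry argument of [3] therefore fails on curved manifolds, for Gaussian priors of any fixed variance. Our labels are noisy, whereas [3] also assumes zero loss. The symmetry step, however, uses only agreement on the manifold.

### 5.2 Slowly decaying spectra

Call $\mu$ *conditionally centred* if each principal coordinate of the input has mean zero given the preceding ones.

**Corollary 2.** *Let $\mathcal V=\mathbb R^d$ with $d\ge2$.*

*(i) If $\nu_j\asymp j^{-\alpha}$ with $1<\alpha<2$, then $\underline d_n\gtrsim\min\{n,d\}^{2-\alpha}$, with no further assumption on $\mu$.*

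*(ii) If $\mu$ is conditionally centred and $n<\infty$, then $\overline d_n\le C\underline d_n\log(2n)$, for every spectrum.*

*(iii) If $\mu$ is conditionally centred and $\nu_j\asymp j^{-\alpha}$ with $\alpha>1$, then $\underline d_n\asymp\overline d_n\asymp\min\{n^{1/\alpha},d\}$.*

In case (iii), the adversarial radius decreases as $n^{-1/(2\alpha)}$ until it reaches that of a single network.

### 5.3 Noise that is independent of the labels

Let an input be $s+\xi$, where $s\perp\mathcal V$ has any law with $|s|^2\le1-\sigma^2$. Let $\xi$ be independent of $s$ and uniform on the sphere of radius $\sigma$ in $\mathcal V$. Put $d'=\dim\mathcal V$.

**Corollary 3.** *Here $\underline d_n=\overline d_n=\min\{n\sigma^2,d'\}$. Suppose that a network drawn from the prior instead generates the labels with probabilities*
$$\mathbb E_\zeta\operatorname{sig}\big(y\,g(Ws+\sigma\zeta)\big),\qquad\zeta\sim\mathcal N(0,I_N),$$
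*which do not depend on $\xi$. The BNN and its likelihood are unchanged. Then, for $N,\underline d_n\ge N_0$, parts (b)–(d) of Theorem 1 hold with probability at least $1-\varepsilon-Cn\sigma^2/\sqrt{d'}$.*

For $1\ll n\sigma^2\ll\sqrt{d'}$, the BNN is therefore reversed at distance $C/(\sigma\sqrt n)$, along directions that carry no information about the label. This range allows $\sigma\to0$ as $n\to\infty$.

## 6 Conclusions

Exact Bayesian inference does not make neural networks inherently robust, even with the correct prior, unlimited width and unlimited data. When our bounds match, averaging replaces the ambient dimension in the adversarial radius by the number of directions that the sample resolves. This accounts for the cancellation on linear subspaces proved in [4], and it is consistent with the successful attacks in [5]. It remains open to determine the radius for every input law, and to treat arbitrary targets at finite width.

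---

# Supplementary background and proofs

## 7 Gaussian tools and networks drawn from the prior

Constants in the lemmas depend only on $L$, $\phi$ and the order of the moment considered. "Bounded moments" means that moments of every order are bounded in this sense. We write $|\cdot|_p$ for the $\ell_p$ norm, $\circ$ for the entrywise product, and $\zeta$ for a standard Gaussian vector. We use the following standard facts.

- **(F1) Matrix norms** [24]. A standard Gaussian $p\times q$ matrix has operator norm with $r$-th moment at most $C_r(\sqrt p+\sqrt q)^r$.

- **(F2) Dudley's inequality** [24]. Let $X_\delta$ be a centred Gaussian process on a ball of radius $\rho$ and dimension at most $k$, with $X_0=0$. If $\|X_\delta-X_{\delta'}\|_{L^2}\le A|\delta-\delta'|$ and $\|X_\delta\|_{L^2}\le\eta\rho$, then
$$\mathbb E\sup|X_\delta|\le C\int_0^{2\eta\rho}\sqrt{k\log(1+2A\rho/s)}\,ds\le C\rho\sqrt{kA\eta}.$$

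- **(F3) Chevet's inequality** [24]. Put $w(S)=\mathbb E\sup_{s\in S}\zeta\cdot s$ and $\operatorname{rad}S=\sup_{s\in S}|s|$. For a standard Gaussian matrix $\mathsf G$,
$$\mathbb E\sup_{s\in S,\,s'\in S'}s'\cdot\mathsf Gs\le w(S)\operatorname{rad}S'+w(S')\operatorname{rad}S.$$
By the Sudakov–Fernique inequality, $w(S)\le A\rho\sqrt k$ if $S$ is an $A$-Lipschitz image of the ball in (F2).

- **(F4) Talagrand's inequality** [25]. A law at Kullback–Leibler divergence $\mathrm{KL}$ from a standard Gaussian can be coupled to it with mean squared distance at most $2\,\mathrm{KL}$.

- **(F5) Divergence identity** [26]. For a Lipschitz vector field $F$ with Jacobian $DF$,
$$\mathbb E\big(F(\zeta)\cdot\zeta-\operatorname{div}F(\zeta)\big)^2=\mathbb E|F|^2+\mathbb E\operatorname{tr}\big((DF)^2\big).$$

- **(F6) Convex Poincaré inequality** [27]. A convex 1-Lipschitz function of independent variables in $[-1,1]$ has variance bounded by an absolute constant.

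Gradients are computed by backpropagation with $\phi'$. This gives the correct derivative almost everywhere along every segment. With $D^\ell=\operatorname{diag}\phi'(z^\ell)$, put
$$J=D^L\frac{W^L}{\sqrt N}\cdots D^2\frac{W^2}{\sqrt N}D^1,\qquad e(x)=\nabla g(Wx)=\frac{J^\top a}{\sqrt N}.$$
Then $\nabla f(x)=W^\top e(x)$ and $|e(x)|\le\Lambda$. By (F1), $A_0$ and $\Lambda$ have bounded moments.

**Lemma 4.** *Let $|x|,|x'|\le1$, and let $v$ be a unit vector.*

*(a) The variables $f(x)$, $(f(x)-f(x'))/|x-x'|$ and $v\cdot\nabla f(x)$ have bounded moments.*

*(b) There is a function $H$ of $(Wx,g)$, with $\mathbb EH^4\le C$, such that for all $h\in\mathbb R^N$,*
$$|\nabla g(Wx+h)-e(x)|\le H\big(|h|/\sqrt N\big)^{1/8}.$$

*(c) For some constant $\kappa\in(0,1]$, $\ \mathbb E(\kappa-e(x)\cdot e(x'))_+\le C/\sqrt N$.*

Part (c) is a form of the usual tangent kernel computation [28].

**Proof.** (a) Given the hidden layers, the three variables are centred Gaussians. Their standard deviations are at most $1+|\phi(z^L)|/\sqrt N$, $A_0|W(x-x')|/(|x-x'|\sqrt N)$ and $A_0|Wv|/\sqrt N$. These have bounded moments by (F1).

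(b) Let $\Delta^\ell$ be the change in $z^\ell$ caused by $h$, so that $|\Delta^\ell|\le A_0|h|$. Between $z^\ell_j$ and $z^\ell_j+\Delta_j^\ell$, the function $\phi'$ differs from $\phi'(z^\ell_j)$ by at most
$$\omega^\ell_j=\min\{1,\ |\Delta^\ell_j|(1+1/|z^\ell_j|)\},$$
since crossing zero requires $|\Delta^\ell_j|\ge|z^\ell_j|$. Put $Y=\sum_\ell N^{-1}\sum_j(1+1/|z_j^\ell|)^{2/3}$. The biases give each $z_j^\ell$ a bounded density, so $\mathbb EY\le C$. By Hölder's inequality,
$$|\omega^\ell|_4^4\le\sum_j(\omega_j^\ell)^{1/2}\le|\Delta^\ell|^{1/2}(NY)^{3/4}.$$
Equivalently,
$$|\omega^\ell|_4\le N^{1/4}Y^{3/16}\big(|\Delta^\ell|/\sqrt N\big)^{1/8}.\tag{2}$$

Let $B^\ell$ be the gradient of $f$ with respect to $\phi(z^\ell)$ at $x$. Given the hidden layers, its entries are centred Gaussians of variance at most $A_0^2/N$. Hence $N^{1/4}|B^\ell|_4$ has bounded moments. Replacing the matrices $D^\ell$ one at a time, starting from the first layer, gives
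$$|\nabla g(Wx+h)-e(x)|\le A_0\sum_\ell|\omega^\ell\circ B^\ell|\le A_0\sum_\ell|\omega^\ell|_4|B^\ell|_4 .$$
Take $H=A_0^{9/8}Y^{3/16}\sum_\ell N^{1/4}|B^\ell|_4$. Since $H^4$ contains $Y$ only to the power $3/4$, Hölder's inequality gives $\mathbb EH^4\le C$.

(c) Use primes for quantities at $x'$. For $\ell\ge2$, let $Q^\ell$ project onto the span of $\phi(z^{\ell-1})$ and $\phi(z'^{\ell-1})$. Put $\hat W^\ell=W^\ell(I-Q^\ell)+\tilde W^\ell Q^\ell$, where the $\tilde W^\ell$ are fresh Gaussian matrices. The two forward passes use only $W^\ell Q^\ell$. The $\hat W^\ell$ are therefore independent standard Gaussian matrices, independent of all preactivations at $x$ and $x'$.

Define $\hat J,\hat J',\hat e,\hat e'$ using $\hat W^\ell$ and the original diagonal matrices. The matrix $JJ'^\top-\hat J\hat J'^\top$ is independent of $a$, has rank at most $4L$, and has a norm with bounded moments. Thus $\mathbb E|e\cdot e'-\hat e\cdot\hat e'|\le C/N$.

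Condition on the preactivations, and put $q_\ell=N^{-1}\sum_j\phi'(z^\ell_j)\phi'(z'^\ell_j)$. One backward step through $\hat W^{\ell+1}$ and the diagonal matrices of layer $\ell$ multiplies the inner product of the two backward vectors by $q_\ell$ in conditional mean. The conditional variance is at most $2/N$ times the product of their squared norms. The initial step through $a$ has mean $q_L$ and variance at most $2/N$. Therefore
$$\mathbb E\Big|e\cdot e'-\prod_\ell q_\ell\Big|\le C/\sqrt N .$$

Given the previous layers, the pairs $(z_j^\ell,z_j'^\ell)$ are independent and identically distributed. Outside an event of probability $C/N$, their variances are bounded by a constant. Each pair shares an independent standard Gaussian bias. With probability at least $c$, both entries therefore lie in a fixed compact subinterval of $(0,\infty)$, on which $\phi'\ge c$. By Chebyshev's inequality, $q_\ell$ exceeds a positive constant with probability at least $1-C/N$. This proves (c). ∎

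**Lemma 5.** *Let $V$ be a fixed subspace, $k\ge\max\{1,\dim V\}$ and $\rho=t/\sqrt k$. With suprema over $\delta\in V$, $|\delta|\le\rho$,*
$$\mathbb E\sup|f(x+\delta)-f(x)|+\mathbb E\sup|\delta\cdot\nabla f(x)|\le Ct .$$
*For fixed $t$, $\mathbb E\sup|\operatorname{Rem}(\delta)|\to0$ as $\min\{N,k\}\to\infty$, uniformly in $d$, $V$ and $|x|\le1$.*

**Proof.** Lemma 4(a), applied to an orthonormal basis of $V$, bounds the gradient term. Let $W_V$ be the restriction of $W$ to $V$, and put $A=A_0\|W_V\|/\sqrt N$. If $N\le k$, use $|f(x+\delta)-f(x)|\le\Lambda\|W_V\|\rho$ and (F1). If $N>k$, then $A$ has bounded moments, and we apply (F2) conditionally on the hidden layers, with $\eta=A$. This proves the first claim. For the second we distinguish two cases.

*Case $N\le k^{17/16}$.* Lemma 4(b) gives $|\operatorname{Rem}(\delta)|\le HN^{-1/16}(\|W_V\|\rho)^{9/8}$. The mean of the right side is at most
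$$Ct^{9/8}\big(N^{-1/16}+N^{1/2}k^{-9/16}\big)\le Ct^{9/8}\big(N^{-1/16}+k^{-1/32}\big).$$

*Case $N>k^{17/16}$.* Let $\Delta^\ell=z^\ell(x+\delta)-z^\ell(x)$ and $r^\ell=\phi(z^\ell+\Delta^\ell)-\phi(z^\ell)-D^\ell\Delta^\ell$. Expanding layer by layer gives $\operatorname{Rem}(\delta)=a\cdot v(\delta)/\sqrt N$, where
$$v(\delta)=\phi(z^L+\Delta^L)-\phi(z^L)-JW\delta,\qquad|v(\delta)|\le A_0\sum_\ell|r^\ell| .$$
The map $v/\sqrt N$ is $2A$-Lipschitz and does not depend on $a$.

Define a norm on $\mathbb R^N$ by
$$|h|_*=\inf\{N^{-1/4}|h'|_4+k^{-1/2}|h''|:\ h=h'+h''\}.$$
Its dual unit ball has radius at most $k^{-1/2}$ and Gaussian width $\mathbb E|\zeta|_*\le3^{1/4}$. For $\ell\ge2$, the vector $\Delta^\ell$ is $W^\ell$ applied to $(\phi(z^{\ell-1}+\Delta^{\ell-1})-\phi(z^{\ell-1}))/\sqrt N$. This function of $\delta$ vanishes at zero, depends only on earlier layers, and has a Lipschitz constant with bounded mean. For $\ell=1$ we simply have $\Delta^1=W\delta$. In both cases (F3) gives
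$$\mathbb E\sup|\Delta^\ell|_*\le C\rho .$$

We have $|r_j^\ell|\le|\Delta_j^\ell|\omega_j^\ell$ and $\omega_j^\ell\le1$. For any splitting $\Delta^\ell=h'+h''$, it follows that $|r^\ell|\le|h'|_4|\omega^\ell|_4+|h''|$. By (2),
$$\frac{|r^\ell|}{\sqrt N}\le|\Delta^\ell|_*\Big(Y^{3/16}(A\rho)^{1/8}+\sqrt{k/N}\Big).$$
Hence $\eta:=\sup|v(\delta)|/(\rho\sqrt N)$ tends to zero in probability. Also $\eta\le2A$. Applying (F2) conditionally on the hidden layers gives $\mathbb E\sup|\operatorname{Rem}|\le Ct\,\mathbb E\sqrt{A\eta}$, which tends to zero by uniform integrability. ∎

## 8 Proofs of the main results

### Proof of Lemma 1

Condition on $\mathcal R=(W(I-Q),g)$. The mean divergence of the conditional posterior of $U$ from its prior equals the mutual information between $U$ and the $m$ labels, given the inputs. This is at most the mean divergence of the law of the labels from any reference law that does not involve $U$.

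Take as reference the labels generated by $f(x_i-Qx_i)$. Two Bernoulli laws with logits $s,s'$ have divergence at most $(s-s')^2/8$. The mean divergence is therefore at most
$$\frac m8\,\mathbb E\big[(f(x_1)-f(x_1-Qx_1))^2\,\big|\,\mathcal R\big].$$
Conditionally on $\mathcal R$ and the $m$ observations, couple $U$ to a Gaussian $\tilde U$ by (F4), choosing the optimal coupling measurably. The conditional law of $\tilde U$ is always the prior, which gives the independence. Finally, $\Lambda$ is determined by $\mathcal R$. Multiply the bound by $1+\Lambda^2$, take expectations, and use Lemma 4(a) with the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 2

Let $\mathcal V_0\subset\mathcal V$ be spanned by the eigenvectors with $m\nu_j<1$. Let $Q$ project onto $\mathcal V_0\cap x^\perp$, and let $V$ be the orthogonal complement of this intersection in $\mathcal V$. Then
$$Qx=0,\qquad\dim V\le k+1,\qquad m\,\mathbb E|Qx_1|^2\le k .$$
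Take $\tilde U$ from Lemma 1. If $m=\infty$, then $Qx_i=0$ almost surely, and we take $\tilde U=U$.

Put $\zeta=\tilde UQ\delta/|Q\delta|$, using a fresh Gaussian vector if $Q\delta=0$. Since $\delta$ depends only on the observations, $\zeta$ is standard Gaussian and independent of $(W(I-Q),g)$. Define
$$h=W\delta,\qquad\tilde h=W(I-Q)\delta+|Q\delta|\zeta .$$
Lemma 1 gives $\mathbb E|h-\tilde h|^2\le Ct^2$.

Adjoin $\zeta$ to the first layer as an extra column. Together with $g$, this gives a network with the prior law on $\operatorname{range}(I-Q)\oplus\mathbb R$. Its first weight matrix maps $(x,0)$ to $Wx$. It maps the vector $((I-Q)\delta,|Q\delta|)$, which has norm $|\delta|$ and lies in $V\oplus\mathbb R$, to $\tilde h$. This subspace has dimension at most $3k$. Lemma 5 is uniform over the ball, so it gives all the claims with $\tilde h$ in place of $h$.

Replacing $\tilde h$ by $h$ changes each of $g(Wx+\tilde h)$ and $e(x)\cdot\tilde h$ by at most $\Lambda|h-\tilde h|$, which has mean at most $Ct$. By Lemma 4(b), it changes the remainder by at most
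$$H\big((|h|+|\tilde h|)/\sqrt N\big)^{1/8}|h-\tilde h| .$$
By (F1), $\mathbb E(|h|+|\tilde h|)\le Ct(1+\sqrt{N/k})$. Hölder's inequality with exponents $4,4,2$ bounds the mean of the display by $Ct^{9/8}(N^{-1/2}+k^{-1/2})^{1/8}$, which tends to zero. ∎

### Proof of Lemma 3

Drop the subscript $P$. Put $\psi(s)=\tanh(s/2)$, so that $\mathbb E[y_i\mid f,x_i]=\psi(f(x_i))$. Given the weights, the summands of $u$ are independent, with mean
$$\bar u=\int\psi(f(x'))\,Px'\,d\mu(x').$$

*Step 1: the norm of $u$.* For any random scalar $\theta$ and random vector $\xi$,
$$|\mathbb E\theta\xi|^2\le\mathbb E\theta^2\,\|\mathbb E\xi\xi^\top\|.$$
Split $\psi(f(x'))$ into $\psi(f(x'-Px'))$ and a difference. In the first term, $Px'$ may be replaced by its conditional mean given $x'-Px'$. Hence
$$|\bar u|^2\le2\beta+2\nu\int\big(f(x')-f(x'-Px')\big)^2d\mu(x').$$
Lemma 4(a) and the condition on $m$ give
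$$\mathbb E\big[(1+\Lambda^2)|\bar u|^2\big]\le C(\beta+\nu\sigma^2)\le C\sigma^2/m .\tag{3}$$
Thus $\mathbb E|u|^2\le m\sigma^2+m^2\mathbb E|\bar u|^2\le C\tau$. Conditional independence and Lemma 4(a) also give
$$\mathbb E\big((u-m\bar u)\cdot\nabla f(x)\big)^2\le m\,\mathbb E\big(Px_1\cdot\nabla f(x)\big)^2\le C\tau .\tag{4}$$

*Step 2: integration by parts.* Let $\hat x=Px/|Px|$, with $\hat x=0$ if $Px=0$, and let $P'=P-\hat x\hat x^\top$. Then $P'x=0$. By (3) and Lemma 4(a), the term $(\bar u\cdot\hat x)(\hat x\cdot\nabla f(x))$ has mean absolute value at most $C\sigma/\sqrt m$.

Condition on $g$ and $W(I-P')$, which fixes $e=e(x)$. Regard $U=WP'$ as a standard Gaussian vector in the space of linear maps on the range of $P'$. Consider the Lipschitz vector field $F(U)=e\,(P'\bar u)^\top$ on this space. Then
$$F(U)\cdot U=P'\bar u\cdot\nabla f(x),\qquad |F|\le\Lambda|\bar u| .$$
The gradient of $f(x')$ with respect to $U$ is $e(x')(P'x')^\top$. Writing $\theta(x')=\psi'(f(x'))\,e\cdot e(x')$, we obtain
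$$\operatorname{div}F=\int\theta(x')\,|P'x'|^2d\mu(x'),$$
$$\operatorname{tr}\big((DF)^2\big)=\iint\theta(x')\theta(x'')\,(P'x'\cdot P'x'')^2\,d\mu(x')\,d\mu(x'')\le\Lambda^4\|P\Sigma P\|_F^2\le\Lambda^4\nu\sigma^2 .$$
By (F5) and (3),
$$\mathbb E\big|P'\bar u\cdot\nabla f(x)-\operatorname{div}F\big|\le C\sigma/\sqrt m.$$
Replacing $|P'x'|^2$ by $|Px'|^2$ changes the divergence by at most $\Lambda^2\nu\le\Lambda^2/m$.

Let $\mu'$ be the probability measure with density $|Px'|^2/\sigma^2$ with respect to $\mu$. Divide the errors of this step by $\sigma^2$, and combine them with (4). This gives
$$\mathbb E\Big|\frac{u\cdot\nabla f(x)}\tau-\int\theta\,d\mu'\Big|\le\frac C{\sqrt\tau}.\tag{5}$$

*Step 3: positivity.* We have $\frac12\exp(-|s|)\le\psi'(s)\le\frac12$. By Jensen's inequality,
$$\int\theta\,d\mu'\ge Z-\int\big(\kappa-e(x)\cdot e(x')\big)_+d\mu'(x'),\qquad Z:=\frac\kappa2\exp\Big(-\int|f|\,d\mu'\Big).$$
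Lemma 4(a) gives $\mathbb E\log(1/Z)\le C$. By Lemma 4(c), the subtracted integral has mean at most $C/\sqrt N$. Together with (5), this proves the lemma. ∎

### Proof of Theorem 1

Write $G=\Pi\langle\nabla_x\mathcal L\rangle=-y\,\Pi\langle\operatorname{sig}(-yf(x))\nabla f(x)\rangle$.

**(a)** Choose a maximiser $\delta$ measurably in $\mathcal D$. Apply (1) and Lemma 2, with $m=n$, $k=1+\overline d_n$ and $t=r\sqrt k$. For the gradient bound, take $\delta=G/(|G|\sqrt k)$, or $\delta=0$ if $G=0$, and use $|G|/\sqrt k\le\langle|\delta\cdot\nabla f(x)|\rangle$.

**A good event.** Choose $P$ attaining at least half of $\underline d_n$, and let $m$ be the integer part of the corresponding minimum. Since $\sigma_P\le1$, for $N_0\ge4$ we have $1\le\underline d_n/4\le\tau\le\underline d_n$. Let $u$ and $Z$ be as in Lemma 3, and put $S=(Z-u\cdot\nabla f(x)/\tau)_+$. By (1) and Markov's inequality, there is $C_1=C_1(L,\phi,\varepsilon)$ such that, with probability at least $1-\varepsilon/2$,
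$$|u|\le C_1\sqrt\tau,\qquad\langle\log(1/Z)\rangle\le C_1,\qquad\langle|f(x)|\rangle\le C_1,\qquad\langle S\rangle\le C_1N_0^{-1/2}.\tag{6}$$

Below we use finitely many perturbations covered by Lemma 2. Their step constants $t$ are chosen independently of $N_0$. For $N_0$ large, with probability at least $1-\varepsilon/2$ they all satisfy
$$\langle|\operatorname{Rem}(\delta)|\rangle\le\varepsilon/4 .\tag{7}$$
We work on the event where (6) and (7) hold.

**(b)** Let $\chi$ be any function of the weights with $0\le\chi\le B$ and $\langle\chi\rangle=1$. Jensen's inequality gives $\langle\chi Z\rangle\ge\exp(-BC_1)$. Since $u\in\mathcal V$,
$$|\Pi\langle\chi\nabla f(x)\rangle|\ge\frac{\tau}{|u|}\big(\langle\chi Z\rangle-B\langle S\rangle\big)\ge c_B\sqrt{\underline d_n},\tag{8}$$
once $N_0$ is large in terms of $B$ and $C_1$. Also $\langle\operatorname{sig}(-yf(x))\rangle\ge\frac12\exp(-C_1)$. Take $\chi$ proportional to $\operatorname{sig}(-yf(x))$ and $B=2\exp(C_1)$. This proves (b).

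**(c)** Put $\delta_*=tu/\tau$ if $|u|\le C_1\sqrt\tau$, and $\delta_*=0$ otherwise. This vector uses only the first $m$ observations. For the subspace $\operatorname{range}P$ we have $\overline d_m\le m\sigma_P^2=\tau$. Lemma 2 therefore applies to $\pm\delta_*$ with this subspace and $k=\tau$.

Let $Z_0=\exp(-4C_1/\varepsilon)$. By (6), (7) and Markov's inequality, for $N_0$ large the following hold with posterior probability at least $1-\varepsilon$:
$$Z\ge Z_0,\qquad|f(x)|\le4C_1/\varepsilon,\qquad S\le Z_0/2,\qquad|\operatorname{Rem}(-y\delta_*)|\le1 .$$
They imply $yf(x-y\delta_*)\le4C_1/\varepsilon+1-tZ_0/2$. This is at most $-M$ for a suitable constant $t$.

**(d)** All steps have length $t/\sqrt{\underline d_n}$, and we use Lemma 2 with $m=n$ and $k=R\underline d_n$.

The loss is nonnegative, convex and 1-Lipschitz in the output. The step along $G$ therefore gives
$$\langle\mathcal L(x+\delta,y)\rangle\ge\delta\cdot G-\langle|\operatorname{Rem}(\delta)|\rangle\ge ct-1 .$$
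By (8) with $\chi=1$, the second step gives $y\langle f(x+\delta)\rangle\le C_1+1-ct$.

For the third step, let $v$ be the point of least norm in the compact convex set
$$\{\Pi\langle\chi\nabla f(x)\rangle:\ 0\le\chi\le3/\varepsilon,\ \langle\chi\rangle=1\}.$$
By (8), $|v|\ge c\sqrt{\underline d_n}$. Minimality gives $\langle\chi\,v\cdot\nabla f(x)\rangle\ge|v|^2$ for every admissible $\chi$. The event $\{v\cdot\nabla f(x)<|v|^2\}$ therefore has posterior probability less than $\varepsilon/3$. Otherwise its normalised indicator would be admissible and would violate this inequality. With posterior probability at least $1-\varepsilon$, the step along $-yv$ thus gives
$$yf(x+\delta)\le3C_1/\varepsilon+1-ct .$$
A large constant $t$ proves all three claims. ∎

### Proof of Theorem 2

At infinite width, $z^1$ is a centred Gaussian field with covariance $x\cdot x'+1$. The field $z^{\ell+1}$ has covariance $\mathbb E\phi(z^\ell(x))\phi(z^\ell(x'))+1$, and $f=z^{L+1}$. Let $K$ be the covariance of $f$.

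*Smoothness.* We claim that for $|\delta|\le1$ the increment $\Delta=z^\ell(x+\delta)-z^\ell(x)$ satisfies
$$\|\Delta\|_{L^2}\le C|\delta|,\qquad\|\Delta-\dot z^\ell(\delta)\|_{L^2}\le C|\delta|^q,\tag{9}$$
where $\dot z^\ell$ is linear in $\delta$. This is clear for $\ell=1$. With $z=z^\ell(x)$,
$$|\phi(z+\Delta)-\phi(z)-\phi'(z)\Delta|\le\Delta^2+|\Delta|\,\mathbf 1\{|z|\le|\Delta|\},$$
and the last term is absent if $\phi'$ is continuous. The bias gives $z$ a bounded density conditionally on $\Delta$, so the right side has $L^2$ norm at most $C|\delta|^q$. The increments of $z^{\ell+1}$ are isometric to those of $\phi(z^\ell)$. This proves (9) by induction, with $\dot z^{\ell+1}$ corresponding to $\phi'(z)\dot z^\ell$.

*The gradient of the kernel.* For $\delta\perp x$ we claim that
$$\operatorname{Cov}\big(\dot z^\ell(\delta),z^\ell(x')\big)=(\delta\cdot x')\prod_{j<\ell}\mathbb E\,\phi'(z^j(x))\phi'(z^j(x')).\tag{10}$$
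This holds for $\ell=1$. If it holds at layer $\ell$, taking $x'=x$ shows that $\dot z^\ell(\delta)$ is independent of $z^\ell(x)$. Apply Gaussian integration by parts to $\mathbb E[\phi'(z^\ell(x))\,\dot z^\ell(\delta)\,\phi(z^\ell(x'))]$, conditionally on $z^\ell(x)$. This gives (10) at layer $\ell+1$. For $|x'|\le1$, each factor in the product is bounded below by the shared-bias argument of Lemma 4(c).

*The gradient of the posterior mean.* Let $X$ have rows $x_i^\top$, let $\mathbf K$ be the kernel matrix, and let $\mathbf y$ be the label vector. The posterior mean is $K(\cdot,X)(\mathbf K+I)^{-1}\mathbf y$. Its norm in the reproducing kernel Hilbert space is at most $|\mathbf y|/2$. By (9), $G=T\mathbf y$ for a deterministic matrix $T$ with $\|T\|\le C$.

Let $P_\perp$ project onto $x^\perp$. By (10), $P_\perp T=P_\perp X^\top D(\mathbf K+I)^{-1}$ for a diagonal matrix $D\succeq cI$. Thus
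$$P_\perp X^\top=P_\perp T(\mathbf K+I)D^{-1}.$$
Write $s_j$ for singular values. Since $\operatorname{tr}(\mathbf K+I)\le Cn$, we have $s_l(\mathbf K+I)\le Cn/l$. Weyl's inequalities give
$$s_{i+l}(X)\le s_{i+l-1}(P_\perp X^\top)\le C\,\frac nl\,s_i(T).$$
Squaring and summing over $i$ yields $v\|T\|_F^2\ge c\Gamma$. The labels are independent, so $\mathbb E|G|^2\ge v\|T\|_F^2$. By (F6), $\operatorname{Var}|G|\le C$. Chebyshev's inequality now proves the first claim.

*The step.* By (9) and the bound on the Hilbert norm,
$$|\langle f(x+\delta)-f(x)\rangle-t|\le C\sqrt n\,|\delta|^q.$$
The posterior variance of the increment is at most its prior variance, which is at most $C|\delta|^2$. ∎

### Proof of Corollary 1

The law $\mu$ is centred and $\Sigma=I/d$. Taking $P=I$ gives $\beta_P=0$, and both dimensions equal $\min\{n,d\}$. Theorem 1 gives the universal attack and both bounds on $G=\langle\nabla_x\mathcal L\rangle$. The tangential component of $G$ has bounded mean absolute value by Lemma 4(a), so the normal component has order $\sqrt d$.

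Lemma 4(a) also gives $\mathbb E|G|_4^4\le Cd$. With high probability, Hölder's inequality then yields
$$|G|_1\ge|G|^3/|G|_4^2\ge cd.$$
The step $\delta=(t/d)\operatorname{sgn}G$ has $|\delta|\le t/\sqrt d$ and $\delta\cdot G\ge ct$. The argument for Theorem 1(d) applies to it.

For the last claim, classify a point by the sign of the true network at a nearest point of the curve. This rule is Bayes-optimal. For $|t|\le\pi$,
$$|\gamma(t_0+t)-\gamma(t_0)|^2=\frac4d\sum_{j\le d/2}(1-\cos jt)\ge c\min\{1,d^2t^2\}.$$
Indeed, for $|t|\le2\pi/d$ use $1-\cos jt\ge2j^2t^2/\pi^2$. Otherwise use $\sum_j\cos jt\le\pi/(2|t|)\le d/4$.

A point within distance $r$ of $x$ has its nearest curve point within $2r$ of $x$. The speed of $\gamma$ is at most $d$, so for small $r$ that point lies on an arc of length $Cr$ around $x$. The variation of $f$ on this arc has mean at most $Cr$ by Lemma 4(a), and it does not involve the output bias $b$. Integrating over $b$, the probability that $|f(x)|$ is at most this variation is at most $Cr$. For larger $r$ the claim is trivial after increasing $C$. ∎

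### Proof of Corollary 2

Let $P$ project onto the principal directions of index greater than $l$. For a power law and $1\le l\le d/2$, we have $\sigma_P^2\asymp l^{1-\alpha}$ and $\nu_P\asymp l^{-\alpha}$.

(i) Take $l=\lfloor\min\{n,d/2\}\rfloor$ and use $\beta_P\le\nu_P$.

(ii) Conditional centring gives $\beta_P=0$ for every $l\ge0$. Starting the tail at the first eigenvalue below $1/n$ shows that these eigenvalues contribute at most $\underline d_n$ to $\overline d_n$. The other eigenvalues fall into $O(\log(2n))$ dyadic groups. Starting the tail at the first eigenvalue of a group of size $B$ gives $\underline d_n\ge\sigma_P^2/\nu_P\ge B/2$.

(iii) Taking $l=\lfloor\min\{n^{1/\alpha},d/2\}\rfloor$ gives $\underline d_n\gtrsim l$. Direct summation gives $\overline d_n\lesssim\min\{n^{1/\alpha},d\}$. ∎

### Proof of Corollary 3

Taking $P=\Pi$ gives $\beta_P=0$ and $\nu_P=\sigma^2/d'$, which determines both dimensions.

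We compare the two laws of the data conditionally on $\mathcal R=(W(I-\Pi),g)$. In the well-specified model, given $\mathcal R$, the earlier observations and $x_i$, the law of $y_i$ is the average of $\operatorname{sig}(y\,g(Ws_i+U\xi_i))$ over the conditional posterior of $U=W\Pi$. In the alternative model it is the same average over the prior of $U$.

Couple the two averages by Lemma 1, with $Q=\Pi$ and $m=i-1$. By joint convexity, the mean divergence between the two laws of $y_i$ is at most
$$\frac18\,\mathbb E\big[\Lambda^2|(U-\tilde U)\xi_i|^2\big]=\frac{\sigma^2}{8d'}\,\mathbb E\big[\Lambda^2\|U-\tilde U\|_F^2\big]\le\frac{Cn\sigma^4}{d'} .$$
By the chain rule and Pinsker's inequality, the two laws of $\mathcal D$ are within total variation distance $Cn\sigma^2/\sqrt{d'}$. Parts (b)–(d) of Theorem 1 describe an event determined by $\mathcal D$, so its probability changes by at most this amount. ∎
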